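# CUMULANT MIXING AND DETERMINISM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Three kinds of hypothesis are commonly used to say that a stationary sequence has a short memory. One may assume that it is strongly mixing, that it is a function of independent random variables, or that its cumulants are summable. The last is the basis of the asymptotic theory of spectral estimates of Brillinger and Rosenblatt [6]. In Section 6 of [16] it is called Condition I and has the form

$$\sum_{v_1,\dots,v_{k-1}}|v_j|\,\big|\operatorname{cum}(X_{v_1},\dots,X_{v_{k-1}},X_0)\big|<\infty,\qquad 1\le j<k,\quad k=2,3,\dots. \tag{1}$$

Rosenblatt remarks there that such a requirement may be viewed as a form of mixing. Each of the first two hypotheses forces a nonconstant finite-valued sequence to have positive entropy. We ask how much randomness is forced by the third.

The question has an exact answer for the following strengthening of (1). Let $m(k)$, $k\ge1$, be a nondecreasing sequence of nonnegative integers. Call a strictly stationary sequence $X$ *$m(\cdot)$-dependent* if, for finite sets of integers $A$ and $B$,

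$$X_A\text{ and }X_B\text{ are independent whenever }\operatorname{dist}(A,B)>m(|A|+|B|). \tag{2}$$

Here $X_A=(X_t)_{t\in A}$, and the two sets may interlace. If all moments exist, a cumulant of order $k$ vanishes as soon as two neighboring arguments differ by more than $m(k)$. Thus (1) holds, and every cumulant spectral density is a trigonometric polynomial. Bounded $m$ gives ordinary finite dependence. In general the matter is decided by the series

$$\sum_{k\ge1} m(k)/k^2. \tag{3}$$

*If* (3) *converges, every $m(\cdot)$-dependent sequence is a function of independent variables. If* (3) *diverges, there is an $m(\cdot)$-dependent sequence of fair bits with entropy zero, which is therefore determined by its remote past. There is then also one that has a trivial two-sided tail field and yet is not a function of independent variables.*

The convergent case follows quickly from a theorem of Shields, and the work lies in the two constructions. The fact that (3) can diverge with $m(k)=o(k)$ has a consequence for dynamical systems. Dolgopyat, Kanigowski and Rodriguez Hertz [8] proved that a $C^{1+\alpha}$ diffeomorphism of a compact manifold which mixes exponentially with respect to a smooth invariant measure is Bernoulli. We find that without smoothness of the measure not even positive entropy follows. *Every hyperbolic toral automorphism has invariant measures of full support that are exponentially mixing of all orders and have entropy zero, and others that are exponentially mixing of all orders and K but not Bernoulli.*

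The closest earlier result known to us is that of Flaminio [9], who obtained, for each fixed $k$, a mixing $k$-wise independent process of entropy zero. Bradley and Pruss [5] showed that independence up to a fixed order does not give the central limit theorem. Björklund [1] has a recent zero entropy example with a regular second order spectrum. These examples control correlations up to a fixed order, whereas (1) concerns all orders at once. Heinrich [10] showed that summable cumulants need not give ergodicity when moments fail to determine distributions, a difficulty that does not arise for bits. Smooth systems that satisfy the central limit theorem and have entropy zero, or are K and not Bernoulli, are given in [7]; by [8] they cannot mix exponentially. Non-Bernoulli K-processes go back to Ornstein [15] (see also Kalikow [11]). A survey of the mixing conditions can be found in [4].

Several of our tools are borrowed. The relation between limited independence and dual codes, and the greedy argument of Gilbert and Varshamov, are classical [12]. Feeding one generator with the output of another is a standard device in the theory of pseudorandomness [14]. The obstruction used in Section 5 is a version of Thouvenot's extremality, which we reach through an inequality of Marton [13].

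**2. The convergent case.** Let $\tau$ be the shift. A sequence is a *function of independent variables* if it has the law of $(F(\tau^t\xi))_{t\in\mathbb Z}$, where $F$ is measurable and $\xi$ is a two-sided independent identically distributed sequence. Entropy $H$, entropy rate $h$ and mutual information $I$ are measured in bits. For two laws on words of length $n$, let $\bar d$ be the least expected proportion of disagreements over all couplings.

First let $X$ be finite-valued and $m(\cdot)$-dependent. It is clearly mixing. Write $\mu_n$ for the law of $X_{[1,n]}$. By (2), the laws $\mu_{2n}$ and $\mu_n\times\mu_n$ agree once the last $\min(n,m(2n))$ coordinates of the first half are deleted. Hence

$$\bar d(\mu_{2n},\mu_n\times\mu_n)\le m(2n)/2n .$$

Repeated halving gives, when $N$ is a power of two,

$$\bar d(\mu_{Nn},\mu_n^N)\le\sum_{j\ge1}\frac{m(2^jn)}{2^jn}\le2\sum_{k\ge2n}\frac{m(k)}{k^2}. \tag{4}$$

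Since $N\bar d(\mu_{Nn},\mu_n^N)$ is superadditive in $N$, the bound holds for every $N$.

Shields' theorem on almost block independence [17] states that a finite-valued ergodic sequence with $\sup_N\bar d(\mu_{Nn},\mu_n^N)\to0$ as $n\to\infty$ is a function of independent variables. By (4) it applies when (3) converges. For real-valued $X$, apply it to an increasing sequence of finite quantizations. Ornstein's theorems that factors and increasing limits of Bernoulli shifts are Bernoulli [15] then give the following.

**THEOREM 1.** *If* (3) *converges, every real-valued $m(\cdot)$-dependent sequence is a function of independent variables. Unless it is constant, it is isomorphic to a Bernoulli shift of positive (possibly infinite) entropy.*

**3. Parity checks on nested blocks.** Call $m$ *divergent* if (3) diverges. Such an $m$ is unbounded, and it remains divergent if it is set equal to zero on an initial segment.

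Let $\mathbb F=\{0,1\}$ with addition modulo 2, and let $\Omega_d=(\mathbb F^d)^{\mathbb Z}$. The letter $U$ always denotes a sequence of independent uniform elements of some $\mathbb F^d$. Let $\mathcal U_d(m)$ be the class of $m(\cdot)$-dependent sequences with $X_0$ uniform on $\mathbb F^d$. This class contains $U$ and is closed under weak limits and under sums of independent members. If $m(K)=0$, any $K$ coordinates of a member are independent and uniform.

A *block code* of radius $R$ is a map $G$ commuting with $\tau$ such that $(Gx)_0$ depends only on $x_{[-R,R]}$. Given a divergent $m$, we look for a block code such that $G(U)$ belongs to $\mathcal U_1(m)$ and has small entropy. The argument has five stages. Parity checks will be imposed on blocks of many different lengths. Every relation that they create on a long block will involve many sites and will skip no long stretch of the block.

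(i) We begin with the constants. Fix $0<\varepsilon<1/10$ and put $\delta=\varepsilon/3$, $c=\varepsilon\delta/12$. Choose $0<\theta<\frac12$ with binary entropy at most $\varepsilon/2$. Set

$$M_j=m(\lceil\theta\delta2^j\rceil),\qquad g_j=\lfloor M_j/2\rfloor,\qquad a_j=c\,2^{-j}(M_j-M_{j-1}).$$

Since $m$ is monotone and divergent, $\sum2^{-j}M_j=\infty$. Summation by parts gives $\sum a_j=\infty$.

Let $J_0\ge\varepsilon^{-1/2}$ be a large integer. For $j\ge J_0$ put $\rho_j=\min(a_j,\varepsilon)$ if $a_j\ge j^{-2}$, and $\rho_j=0$ otherwise. Then $\sum\rho_j=\infty$, so there is a $J_1$ with

$$1-2\varepsilon\le\sum_{j=J_0}^{J_1}\rho_j\le1-\varepsilon. \tag{5}$$

Only the levels $J_0\le j\le J_1$ are used. Notice that

$$\sum_{i=J_0}^j2^i\rho_i\le cM_j,\qquad\text{and}\qquad M_j\ge2^j/j^2\ \text{ if }\rho_j>0. \tag{6}$$

(ii) Give the sites independent labels $N_t\in\{0,J_0,\dots,J_1\}$ with $P(N_t\ge j)=2^{-j}$ for $J_0\le j\le J_1$. A *$j$-block* is an interval $L=[a,b)$, where $a<b$ are consecutive sites with label at least $j$. For $j>J_0$ each $j$-block is a union of $(j-1)$-blocks. A $j$-block is *active* if

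$$\delta2^j\le|L|\le2^j/\delta .$$

With $p=2^{-j}$, the $j$-block containing a given site has length $n$ with probability $np^2(1-p)^{n-1}$, and its mean length is less than $2/p$. It is too short with probability at most $\delta^2$ and too long with probability at most $2\delta$. Hence it is active with probability at least $1-\varepsilon$.

(iii) By induction on $j$ we attach to each $j$-block $L$ a subspace $D_{j,L}\subset\mathbb F^L$. Let $D'$ be the direct sum of the spaces attached to the $(j-1)$-blocks in $L$, with $D'=\{0\}$ if $j=J_0$. If $L$ is inactive, put $D_{j,L}=D'$. If $L$ is active, adjoin to $D'$ a further $r=\lfloor\rho_j|L|\rfloor$ vectors, linearly independent modulo $D'$. These are called the *checks* of the block. The words in $D_{j,L}\setminus D'$ are called *primitive*. We claim that the checks can be chosen so that

$$\begin{gathered}\text{every primitive word has more than }\theta|L|\text{ nonzero entries}\\ \text{and vanishes on no subinterval of }L\text{ of length }g_j.\end{gathered} \tag{7}$$

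Suppose that $r\ge1$ and that fewer than $r$ checks have been chosen, spanning with $D'$ a space $D$. It is enough to find $v$ such that every word of $v+D$ has the two properties in (7).

By (5), $\dim D\le(1-\varepsilon)|L|$. There are at most $2^{\varepsilon|L|/2}$ words with at most $\theta|L|$ nonzero entries. The first property therefore excludes a proportion at most $2^{-\varepsilon|L|/2}$ of all $v$.

Now let $\Gamma\subset L$ be an interval of length $g_j$. Some word of $v+D$ vanishes on $\Gamma$ exactly when $v|_\Gamma\in D|_\Gamma$. The space $D|_\Gamma$ is spanned by the restrictions of the checks of blocks that meet $\Gamma$. The active $i$-blocks meeting $\Gamma$ have total length at most $g_j+2^{i+1}/\delta$. Using (5), (6) and $g_j\ge M_j/3$, we obtain

$$\dim D|_\Gamma\le\sum_{i\le j}\rho_i\,(g_j+2^{i+1}/\delta)\le(1-\varepsilon)g_j+\varepsilon M_j/6\le(1-\varepsilon/2)g_j.$$

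There are at most $2^j/\delta$ such intervals. Altogether the proportion of excluded $v$ is at most

$$2^{-\varepsilon\delta2^j/2}+\delta^{-1}2^j\,2^{-\varepsilon2^j/(6j^2)},$$

which is less than one for all $j\ge J_0$ if $J_0$ is large. This proves the claim. We always take the lexicographically first admissible $v$. The construction on $[a,b)$ then commutes with translation and depends only on $N_a,\dots,N_b$.

Let $D(N)$ be the space of finitely supported words spanned by all checks. It is the direct sum of the $D_{j,L}$ over the maximal active blocks, that is, those lying in no active block of higher level. Take fair bits $B_t$, independent of one another and of the labels. On a maximal active block let $X_L$ be the image of $B_L$ under a linear projection onto $D_{j,L}^\perp$, selected by a fixed rule. At sites in no active block let $X_t=B_t$.

Active blocks have bounded length, and a label can be computed from $J_1$ fair bits. Thus $X=G(U)$ for a block code $G:\Omega_{J_1+1}\to\Omega_1$. This code is onto, since $X=B$ when all labels are zero. Given the labels, $X$ is uniform on $D(N)^\perp$, so that for each finitely supported word $w$

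$$E(-1)^{w\cdot X}=P[w\in D(N)]. \tag{8}$$

(iv) We now verify (2). *A word belongs to $D(N)$ if and only if it is a sum of primitive words on pairwise disjoint blocks.* Indeed, the restriction of a word of $D(N)$ to a $J_1$-block is either primitive or splits over the blocks of the next lower level, and one continues downward. The converse is obvious.

Suppose that $w\in D(N)$ has at most $k$ nonzero entries, and put $g=\lfloor m(k)/2\rfloor$. If one of its primitive components lies on a $j$-block $[a,b)$, then (7) gives $k\ge\lceil\theta\delta2^j\rceil$. Hence $M_j\le m(k)$ and $g_j\le g$. The second part of (7) now has two consequences. Consecutive points in the support of the component are at most $g$ apart, and every site of $[a,b]$ is within $g$ of that support. (Both are immediate if $b-a<g_j$.) In particular, the event $\{w\in D(N)\}$ is determined by the labels within distance $g$ of the support of $w$.

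Let $|A|+|B|=k$ and $\operatorname{dist}(A,B)>m(k)\ge2g$, and let $w_A,w_B$ be words supported in $A,B$. No primitive component of $w_A+w_B$ can have support meeting both sets. Therefore

$$\{w_A+w_B\in D(N)\}=\{w_A\in D(N)\}\cap\{w_B\in D(N)\}.$$

The two events on the right depend on disjoint sets of labels. By (8) the joint characteristic function of $X_A$ and $X_B$ factors, which is (2). If $\theta\delta2^{J_0}\ge1$, no word with a single nonzero entry lies in $D(N)$, so $X_0$ is a fair bit.

(v) It remains to estimate the entropy. If $J_0$ is large, then $H(N_0)\le\varepsilon$ whatever the value of $J_1$. Also $\lfloor\rho_j|L|\rfloor\ge(1-\varepsilon)\rho_j|L|$ on every active $j$-block, since $\rho_j$ is either zero or at least $j^{-2}$. By (ii) and (5), the expected number of checks on blocks contained in $[1,n]$ is at least

$$(1-\varepsilon)^2(1-2\varepsilon)n-O(1)\ge(1-4\varepsilon)n-O(1).$$

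These checks are linearly independent and are determined by $N_1,\dots,N_{n+1}$. The word $X_{[1,n]}$ is orthogonal to all of them. Hence $H(X_{[1,n]})\le(n+1)\varepsilon+4\varepsilon n+O(1)$, and $h(X)\le5\varepsilon$.

On taking $\varepsilon$ small and using $d$ independent copies, we arrive at the following.

**LEMMA 1.** *Let $m$ be divergent, $d\ge1$ and $\eta>0$. There is a block code $G$ from some $\Omega_{d'}$ onto $\Omega_d$ such that $G(U)\in\mathcal U_d(m)$ and $h(G(U))<\eta$.*

**4. Deterministic sequences.** The sequence $G(U)$ still has positive entropy. To remove it we replace the input $U$ by a sequence of the same kind and repeat the replacement indefinitely. This is possible because divergence of (3) is unaffected by a change of scale.

(i) Let $m$ be divergent, and let $G:\Omega_{d'}\to\Omega_d$ have radius $R$ and satisfy $G(U)\in\mathcal U_d(m)$. Put $W=2R+1$ and take any $K$ with $m(K)\ge2R$. Define

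$$m'(k)=0\quad(k\le WK),\qquad m'(k)=m(\lfloor k/W\rfloor)-2R\quad(k>WK). \tag{9}$$

Then $m'$ is nondecreasing and divergent.

Let $Y\in\mathcal U_{d'}(m')$. Any $K$ coordinates of $G(Y)$ involve at most $WK$ coordinates of $Y$, and so have the same law as the corresponding coordinates of $G(U)$. This gives (2) for $G(Y)$ when $k=|A|+|B|\le K$. If $k>K$ and $\operatorname{dist}(A,B)>m(k)$, the $R$-neighborhoods of $A$ and $B$ have at most $Wk$ points in all. Their distance exceeds $m(k)-2R=m'(Wk)$, so (2) holds again. This proves

**LEMMA 2.** *With $G$, $K$ and $m'$ as above, if $Y\in\mathcal U_{d'}(m')$, then $G(Y)\in\mathcal U_d(m)$, and $G(Y)$ has the same $K$-dimensional distributions as $G(U)$.*

(ii) The recursion is set up with some additional data that will be needed in Section 5. Fix a divergent $m$, integers $d_0=d\ge1$ and $n_0\ge1$, and a number $\gamma>0$. Let $m_0$ be $m$ set equal to zero on $[1,n_0]$. Given $m_s,d_s,n_s$, make the following choices in order.

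(a) By Lemma 1 take $G_s$ from $\Omega_{d_{s+1}}$ onto $\Omega_{d_s}$, of radius $R_s$, with $G_s(U)\in\mathcal U_{d_s}(m_s)$ and $h(G_s(U))<2^{-s}$.

(b) Take $K_s>s+2(R_0+\dots+R_s)$ such that $m_s(K_s)\ge2R_s$ and $H(G_s(U)_{[1,K_s]})\le2^{-s}K_s$. Let $m_s'$ be given by (9). In particular $m_s'(K_s)=0$.

(c) Put $\ell_s=n_s+2R_s$. Choose an $\mathbb F^{d_{s+1}}$-valued sequence $V^s$, called the *mask*. In this section $V^s=0$. In Section 5 it is a block coding of independent variables, supplied by Lemma 1, with $V^s\in\mathcal U_{d_{s+1}}(m'_s)$ and $h(V^s)<\gamma/(4\ell_s)$.

(d) Take a multiple $n_{s+1}\ge2\ell_s$ of $\ell_s$ such that

$$H(V^s_{[1,n_{s+1}]})\le\gamma n_{s+1}/(4\ell_s). \tag{10}$$

Let $m_{s+1}$ be $m_s'$ set equal to zero on $[1,n_{s+1}]$.

For a given $S$, take the masks independent of one another and of $X^S=U$. Define downward

$$Y^s=X^{s+1}+V^s,\qquad X^s=G_s(Y^s). \tag{11}$$

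By Lemma 2 and induction,

$$Y^s\in\mathcal U_{d_{s+1}}(m_s'),\qquad X^s\in\mathcal U_{d_s}(m_s),\qquad H(X^s_{[1,K_s]})\le2^{-s}K_s. \tag{12}$$

Let $S\to\infty$ along a subsequence on which all joint distributions converge. In the limit we have a jointly stationary family $(X^s,V^s)_{s\ge0}$, which we call the *tower*. It satisfies (11) and (12) for every $s$, and $V^0,\dots,V^s,X^{s+1}$ are independent. Put $X=X^0$. Then $X\in\mathcal U_d(m)$.

(iii) The word $X_{[1,s]}$ is a function of the restrictions of $Y^s,V^0,\dots,V^{s-1}$ to an interval $Q_s$ of length less than $K_s$. On $Q_s$ the sequence $Y^s$ is uniform and independent of these masks. For fixed masks the map $Y^s\mapsto X$ is onto, being a composition of translations and maps that are onto. Every finite word therefore has positive probability for $X$. In other words, $X$ has full support.

When the masks vanish, $X$ is a block coding of $X^s$ for every $s$. By (12), $h(X)\le h(X^s)\le2^{-s}$, and so $h(X)=0$. Thus $X_0$ is almost surely a function of $(X_t)_{t<0}$. Iterating this relation gives the last assertion of the following theorem.

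**THEOREM 2.** *If* (3) *diverges, then for each $d$ there is a sequence $X\in\mathcal U_d(m)$ with full support and entropy zero. For every $r$, the whole of $X$ is almost surely a function of $(X_t)_{t<-r}$.*

The sequence can be made $K$-wise independent for any prescribed $K$, by taking $m(K)=0$.

**5. Sequences with trivial tail field.** We now use the nonzero masks of step (c). They supply enough fresh randomness to erase the remote past, but too little to make $X$ a function of independent variables.

For use in Section 6, fix a nonconstant continuous function $\psi:\Omega_d\to[0,1]$. The main case is $d=1$, $\psi(x)=x_0$. Define $a>0$ by $4a=E|\psi(U)-\psi(\tilde U)|$, where $\tilde U$ is an independent copy of $U$. By uniform continuity and Pinsker's inequality, $n_0$ and $\gamma$ can be chosen with the following property. For any jointly stationary pair $X,\tilde X$, each uniform on words of length $n_0$,

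$$I(X_{[1,n_0]};\tilde X_{[1,n_0]})\le\gamma\quad\text{implies}\quad E|\psi(X)-\psi(\tilde X)|\ge3a. \tag{13}$$

Build the tower with these values of $n_0$ and $\gamma$.

(i) Fix $s$. The masks $V^0,\dots,V^s$ are block codings of independent variables, and so have a common finite range of dependence $q$. Let $\mathcal G$ be generated by the whole of $X^{s+1}$ and by the values of these masks at distance more than $q$ from $Q_s$.

Given $\mathcal G$, the restrictions of the masks to $Q_s$ are independent and have their unconditional laws. That of $V^s$ is uniform, since $m'_s(K_s)=0$. Adding $X^{s+1}$ preserves uniformity. Hence the conditional law of $(Y^s,V^0,\dots,V^{s-1})$ on $Q_s$ is nonrandom, and $X_{[1,s]}$ is independent of $\mathcal G$.

For large $r$, every $X_t$ with $|t|>r$ is $\mathcal G$-measurable. So *each finite segment of $X$ is exactly independent of $(X_t)_{|t|>r}$ for some $r$.* The two-sided tail field is thus independent of $X$, and is therefore trivial.

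(ii) Consider any jointly stationary coupling of two copies of the tower, the second marked by a tilde. Put

$$I_s=I\big(X^s_{[1,n_s]};\tilde X^s_{[1,n_s]}\big).$$

We show that *$I_{s+1}\le\gamma$ implies $I_s\le\gamma$, however the masks are coupled.*

Write $n=n_{s+1}$, $\ell=\ell_s$ and $e=d_{s+1}$. Since $m_{s+1}(n)=0$, both $X^{s+1}$ and $\tilde X^{s+1}$ are uniform on $[1,n]$. Their joint entropy there is at least $2ne-\gamma$. They can be recovered from $Y^s,\tilde Y^s$ and the two masks. Hence (10) gives

$$H(Y^s_{[1,n]},\tilde Y^s_{[1,n]})\ge2ne-\gamma-\gamma n/(2\ell).$$

Cut $[1,n]$ into intervals of length $\ell$. By subadditivity and joint stationarity,

$$H(Y^s_{[1,\ell]},\tilde Y^s_{[1,\ell]})\ge2\ell e-\gamma\ell/n-\gamma/2\ge2\ell e-\gamma. \tag{14}$$

The mutual information of these two words is therefore at most $\gamma$. A segment of $X^s$ of length $n_s$ is a function of a segment of $Y^s$ of length $\ell$, and so $I_s\le\gamma$.

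Together with (13), this shows that in every jointly stationary coupling

$$E|\psi(X)-\psi(\tilde X)|\ge3a\quad\text{if }X^s\text{ and }\tilde X^s\text{ are independent for some }s. \tag{15}$$

(iii) Suppose that $(\psi(\tau^tX))$ is a function of independent variables. We may then put $\xi$ and the tower on one probability space so that $\psi(\tau^tX)=F(\tau^t\xi)$ for all $t$. Choose a finite quantization $\zeta_t$ of $\xi_t$, an integer $b$ and a function $0\le F_0\le1$ such that

$$E|F(\xi)-F_0(\zeta_{[-b,b]})|\le a/2 .$$

Fix $s$ so large that $(2b+1)2^{1-s/2}\le a$. Let $n$ be a multiple of $K_s$ and put $Z=X^s_{[1,n]}$. By (12), $H(Z)\le2^{-s}n$.

Let $\nu$ be the law of $\zeta_{[1,n]}$ and $\nu_z$ its conditional law given $Z=z$. Marton's inequality [13] states that $\bar d(\nu',\nu)\le\{D(\nu'\|\nu)/n\}^{1/2}$ for any law $\nu'$ and any product law $\nu$ on words of length $n$, where $D(\cdot\|\cdot)$ is relative entropy. Since $ED(\nu_Z\|\nu)=I(Z;\zeta_{[1,n]})\le H(Z)$, we obtain

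$$E\,\bar d(\nu_Z,\nu)\le2^{-s/2}. \tag{16}$$

Draw $Z$ and $\tilde Z$ independently. Given their values, couple $\zeta_{[1,n]}$ and $\tilde\zeta_{[1,n]}$ optimally in $\bar d$. Complete each side to a copy of $\xi$ and the tower, using the conditional law given $(Z,\zeta_{[1,n]})$. By (16), the expected proportion of sites in $[1,n]$ with $\zeta_t\ne\tilde\zeta_t$ is at most $2^{1-s/2}$. Consequently

$$\frac1n\sum_{t=1}^nE|\psi(\tau^tX)-\psi(\tau^t\tilde X)|\le a+(2b+1)2^{1-s/2}+\frac{2b}n\le2a+\frac{2b}n .$$

Average the joint law of the two towers over the shifts $\tau^t$, $1\le t\le n$, and take a weak limit point as $n\to\infty$. The limit is a jointly stationary coupling. In it $X^s$ and $\tilde X^s$ are independent, because they had the product law on every interval inside $[1,n]$. By continuity of $\psi$ it satisfies $E|\psi(X)-\psi(\tilde X)|\le2a$. This contradicts (15), and we have proved

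**THEOREM 3.** *Let* (3) *diverge, and let $\psi$ be a nonconstant continuous real function on $\Omega_d$. There is a sequence $X\in\mathcal U_d(m)$ with full support and trivial two-sided tail field such that $(\psi(\tau^tX))$ is not a function of independent variables. In particular $X$ itself is not such a function. It is a K-process that is not isomorphic to a Bernoulli shift.*

**6. Spectra and hyperbolic systems.** We first return to the setting of [16]. Consider a linear process

$$L_t=\sum_j\alpha_j\epsilon_{t-j},\qquad\sum_j(1+|j|)|\alpha_j|<\infty, \tag{17}$$

with independent identically distributed $\epsilon_t$ having all moments.

Given $K$, take a divergent $m$ with $m(K)=0$. Use independent copies of the bit sequence of Theorem 2 as the binary digits of a sequence of uniform variables, and apply the quantile function of $\epsilon_0$. The resulting sequence $\epsilon^*$ is $m(\cdot)$-dependent and has the same $K$-dimensional distributions as $\epsilon$. It has entropy zero, being a factor of a product of systems of entropy zero.

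Define $L^*$ by (17) with $\epsilon^*$ in place of $\epsilon$. Then

$$\operatorname{cum}(L^*_{t_1},\dots,L^*_{t_k})=\sum_{j_1,\dots,j_k}\alpha_{j_1}\cdots\alpha_{j_k}\operatorname{cum}(\epsilon^*_{t_1-j_1},\dots,\epsilon^*_{t_k-j_k}).$$

For fixed $k$ the cumulants on the right are bounded, and they vanish unless their arguments lie within $(k-1)m(k)$ of one another. This gives (1). Every finite quantization of $L^*$ has entropy zero and is determined by its own remote past. Hence we have the following.

**COROLLARY.** *For every linear process* (17) *and every $K$, there is a strictly stationary sequence that satisfies Condition I at all orders, has the same cumulant spectra as $L$ up to order $K$, and is determined by its arbitrarily remote past.*

The joint asymptotic normality of spectral estimates of all orders, under the assumptions on weight functions and bandwidths in [6] and [16], thus holds for these perfectly predictable sequences.

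Now let $T$ be a diffeomorphism and $\Lambda$ an infinite basic set of $T$, that is, a compact, locally maximal, topologically transitive hyperbolic set. Assume that $\Lambda$ contains a fixed point. The whole torus under a hyperbolic automorphism is an example.

Call an invariant probability measure $\mu$ *exponentially mixing of all orders* if for each Hölder exponent $\alpha$ there are constants $\kappa>0$ and $C_k$ such that

$$\Big|\operatorname{Cov}_\mu\Big(\prod_{j\le i}f_j\circ T^{t_j},\ \prod_{j>i}f_j\circ T^{t_j}\Big)\Big|\le C_k\,e^{-\kappa(t_{i+1}-t_i)}\prod_{j=1}^k\|f_j\|_{C^\alpha} \tag{18}$$

for all $1\le i<k$, all $t_1\le\dots\le t_k$ and all $f_j\in C^\alpha(\Lambda)$. The exponent $\kappa$ is not allowed to depend on $k$. We transfer Theorems 2 and 3 to $\Lambda$ in three stages.

(i) Take a sufficiently dense finite subset of $\Lambda$ containing the fixed point. The pseudo-orbits through this set form a shift of finite type $\Sigma$. Shadowing gives a map of $\Sigma$ onto $\Lambda$ that carries $\tau$ to $T$ (see the proof of Theorem 3.12 in [2]). This map is Hölder, since two orbits that stay close during $[-N,N]$ are exponentially close at time zero. The shift $\Sigma$ is irreducible by transitivity, and it contains a constant sequence.

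Boyle's theorem [3] states that an irreducible shift of finite type maps by a block code onto any other of smaller entropy, provided that the period of each periodic point of the first is divisible by the period of some point of the second. It follows that for large $d$ there is a Hölder map $\Pi$ of $\Omega_d$ onto $\Lambda$ with $\Pi\tau=T\Pi$.

(ii) Every invariant measure on $\Lambda$ lifts to an invariant measure on $\Omega_d$, and the measures on periodic orbits are dense among the latter. Given a periodic $u\in\Omega_d$ and $b\ge1$, define a block code $\Omega_{d+b}\to\Omega_d$ as follows. Mark the sites whose last $b$ bits vanish. At $t$, output $u_{t-s}$ if $s$ is the last marked site in $(t-b2^b,t]$. If there is no such site, output the first $d$ input bits.

This code is onto, and as $b\to\infty$ the image of $U$ converges in law to the measure on the orbit of $u$. Composing with $\Pi$, we obtain a Hölder map $\Theta$ of $\Omega_{d+b}$ onto $\Lambda$, with $\Theta\tau=T\Theta$, for which the law of $\Theta(U)$ is as close as we please to a prescribed invariant measure.

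(iii) Take $m(k)=\lfloor k/\log k\rfloor$ for $k>K\ge3$ and $m(k)=0$ otherwise. This $m$ is divergent and is $o(k)$. Let $X$ be given by Theorem 2, or by Theorem 3 with $\psi=f\circ\Theta$ for a nonconstant continuous $f$ on $\Lambda$. Let $\mu$ be the law of $\Theta(X)$. It is invariant and has full support. For large $K$ it is close to the law of $\Theta(U)$.

In the first case $\mu$ has entropy zero. In the second, $(T,\mu)$ is a factor of a K-system and so is K. It is not Bernoulli, since $(f\circ T^t)$ is not a function of independent variables.

To check (18), put $g=t_{i+1}-t_i$ and $N=\lfloor g/4\rfloor$. There are $C$ and $\lambda<1$, depending only on $\alpha$ and $\Theta$, such that each $f_j\circ\Theta$ is uniformly within $C\lambda^N\|f_j\|_{C^\alpha}$ of a function of $x_{[-N,N]}$ bounded by $\|f_j\|_\infty$. After this replacement the two products in (18) depend on sets of coordinates at distance at least $g/2$, with at most $k(g/2+1)$ elements in all. Since $m(n)=o(n)$, they are exactly independent once $g$ exceeds a bound depending on $k$. Smaller values of $g$ are absorbed in $C_k$. This completes the proof of our last result.

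**THEOREM 4.** *Let $\Lambda$ be an infinite basic set of a diffeomorphism $T$, and suppose that $\Lambda$ contains a fixed point. Consider the invariant probability measures with support $\Lambda$ that are exponentially mixing of all orders. Those among them with entropy zero are weakly dense in the set of all invariant probability measures on $\Lambda$. So are those for which $T$ is a K-automorphism not isomorphic to a Bernoulli shift.*
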